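\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathscr{H}}

\begin{document}
\title{On Rozonoer's Third Hypothesis with a Nonsmooth Hamiltonian:\\ Smooth Counterexamples and the Autonomous Scalar Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} L. I. Rozonoer conjectured that, if exactly one control satisfies the Pontryagin maximum condition for each initial state and time, then that control is optimal. H. Wu proved this for a compact control domain and a differentiable Hamiltonian whose Hamiltonian system is complete. We show that the conjecture is false in general, even for $C^\infty$ data and a control ranging over a compact interval. It fails in every state dimension $n\ge1$, and for autonomous problems in every dimension $n\ge2$. In the remaining case of autonomous problems with $n=1$ we prove it, assuming only a compact control domain, data of class $C^1$ in the state, and no blow-up of trajectories. The proof also covers time-dependent scalar problems in which all but countably many extremals can be prolonged backward in time.

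\section{Introduction}

Fix $t_0<T$. To each pair $(x^0,\tau)\in\R^n\times[t_0,T)$ of initial data we attach the following problem.

\medskip
\noindent{\bf OCP} {\it Minimize $\int_\tau^TF(x,u,t)\,dt$ over the measurable controls $u:[\tau,T]\to U$, where}
\begin{equation}\label{sys}
\dot x=f(x,u,t),\qquad x(\tau)=x^0 .
\end{equation}

The problem is \emph{autonomous} if $f$ and $F$ do not depend on $t$. Controls that agree almost everywhere are identified. Our standing assumption is
\begin{description}
\item[(H)] $U\subset\R^m$ is compact; $f,F,f_x,F_x$ are continuous; and the solutions of \eqref{sys} with $x^0$ in a bounded set exist up to time $T$ and are uniformly bounded.
\end{description}
The last requirement holds, for instance, if $|f|\le C(1+|x|)$. Put
$$
\HH(x,p,u,t)=\langle p,f(x,u,t)\rangle-F(x,u,t),\qquad H(x,p,t)=\max_{u\in U}\HH(x,p,u,t).
$$
The maximizers are called \emph{active}, and they form the set $A(x,p,t)$.

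\begin{definition}
An \emph{arc} on a compact interval of positive length is a Lipschitz pair $(x,p)$, together with a measurable control $u$, such that
$$
\dot x=f(x,u,t),\qquad \dot p=-\HH_x(x,p,u,t),\qquad u\in A(x,p,t)\qquad\text{a.e.}
$$
An \emph{extremal} from $(x^0,\tau)$ is an arc on $[\tau,T]$ with $x(\tau)=x^0$ and $p(T)=0$. If $\tau>t_0$, it is \emph{prolongable} when it is the restriction of an extremal on some $[\tau',T]$ with $\tau'<\tau$.
\end{definition}

By the maximum principle, every optimal control belongs to an extremal. Starting from linear-quadratic problems, Rozonoer \cite{R1,R} put forward several general hypotheses. The third of them, in the numbering of \cite{W}, concerns the condition
\begin{description}
\item[(R)] From every $(x^0,\tau)\in\R^n\times[t_0,T)$ there is exactly one extremal.
\end{description}

\noindent{\bf Hypothesis 3.} {\it If {\bf (R)} holds, then every extremal is optimal.}
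\medskip

The closest earlier result is due to Wu \cite[Theorem 4.1]{W}, who used the theory of characteristics of Caroff and Frankowska \cite{CF}. For compact $U$ and data uniformly differentiable in $x$, he proved Hypothesis 3 under two conditions. The first is that $H$ is differentiable in $(x,p)$. The second is that the system $\dot x=H_p$, $\dot p=-H_x$, $p(T)=0$ is \emph{complete}: for each terminal state it has a unique solution on $[t_0,T]$, and these solutions depend continuously on their data. He left the case of a nonsmooth $H$ open. More recently, Coron, Deng and Zhang \cite[Example 3.2]{CDZ} showed that a problem with finitely many extremals from one fixed initial state may have no optimal control. Condition {\bf (R)} is much more restrictive, since it concerns all initial data at once.

We prove the following under {\bf (H)}.
\begin{itemize}
\item For $n=1$, differentiability of $H$ can be dropped, and completeness can be weakened to the prolongability of all but countably many extremals. For autonomous problems with $n=1$, no further assumption is needed (Theorem \ref{pos}).
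\item In general Hypothesis 3 is false. There are $C^\infty$ counterexamples for every $n\ge1$, and autonomous ones for every $n\ge2$ (Theorem \ref{neg}).
\end{itemize}

Section 2 collects some facts on relaxation. It also records that, for any $n$, completeness is superfluous when $H$ is differentiable in $p$. Section 3 treats one state variable, Section 4 contains the counterexamples, and Section 5 lists what remains open.

\section{On relaxation and the differentiable Hamiltonian}

A \emph{relaxed arc} is a Lipschitz pair $(x,p)$ such that
$$
(\dot x,\dot p)\in{\rm co}\,\{(f(x,u,t),-\HH_x(x,p,u,t)):u\in A(x,p,t)\}\qquad\text{a.e.}
$$
The map $A$ has closed graph. Hence a compact set of controls, none of which is active at a given point, contains no active control at nearby points. Moreover, let $F_i\to F$ and $\partial_xF_i\to F_x$ uniformly. Then a uniform limit of relaxed arcs of $(f,F_i)$ is a relaxed arc of $(f,F)$, by the convergence theorem for upper semicontinuous convex-valued inclusions \cite[Ch.~1, \S4]{AC}.

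\begin{lemma}\label{energy}
If $f_t$ and $F_t$ exist and are continuous, then $\frac{d}{dt}H(x,p,t)=\HH_t(x,p,u,t)$ a.e.\ along every arc. In an autonomous problem, $H$ is constant along every relaxed arc.
\end{lemma}
\begin{proof}
The function $h(t)=H(x(t),p(t),t)$ is Lipschitz. If $v$ is active at time $t$, then $h(s)-\HH(x(s),p(s),v,s)$ has a minimum at $s=t$. So, for a.e.\ $t$ and all active $v$,
$$\dot h=\langle\HH_x(x,p,v,t),\dot x\rangle+\langle f(x,v,t),\dot p\rangle+\HH_t(x,p,v,t).$$
Average with the weights that represent $(\dot x,\dot p)$. The first two terms cancel.
\end{proof}

The next statement follows from the classical relaxation argument. It shows where the difficulty of Hypothesis 3 lies.

\begin{proposition}\label{diff}
Assume {\bf (H)}. If every set $f(x,A(x,p,t),t)$ is convex, in particular if $H$ is differentiable in $p$, then Hypothesis 3 holds.
\end{proposition}
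\begin{proof}
The problem with probability measures on $U$ as controls has a minimizer $\mu_t$, with trajectory $x$. The maximum principle for that problem gives a costate $p$ such that $\mu_t$ is carried by $A(x(t),p(t),t)$ for a.e.\ $t$. Both facts are in \cite{Wa}. By convexity and Filippov's selection lemma, $\dot x=f(x,u,t)$ for some measurable active $u$. Since $F=\langle p,f\rangle-H$ on $A$, the controls $u$ and $\mu$ have the same cost. Thus $u$ is optimal, and by {\bf (R)} it is the only extremal control. Finally, if $H_p$ exists, then $f=H_p$ on $A$.
\end{proof}

\section{On Hypothesis 3 with one state variable}

In this section $n=1$ and {\bf (H)} holds.

\subsection{Some preparations}

For $z=(x,p,t)$ and $\lambda\in\R$, let
$$
\Omega(z,\lambda)=\max_{u,v\in A(z)}\big|(\HH_x+\lambda f)(z,u)-(\HH_x+\lambda f)(z,v)\big| .
$$
This function is upper semicontinuous in $z$. It is Lipschitz in $\lambda$, uniformly for bounded $z$. The following lemma takes the place of the differentiability of $H$.

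\begin{lemma}\label{null}
For almost every $(x,t)$ we have $\inf_\lambda\Omega((x,p,t),\lambda)=0$ for all $p\in\R$.
\end{lemma}
\begin{proof}
The set $B=\{z:\inf_\lambda\Omega(z,\lambda)>0\}$ is $\sigma$-compact. If the lemma fails, there are a time $t$ and a compact subset of the $t$-section of $B$ whose projection on the $x$-axis has positive measure. We suppress $t$. Let $\pi(x)$ be the least $p$ over $x$ in this compact set. The function $\pi$ is Borel, and so is $x\mapsto A(x,\pi(x))$ for the Hausdorff metric. By Lusin's theorem, both are continuous on a compact set $S$ of positive measure.

There are $x\in S$ and $x_k\to x$ in $S\setminus\{x\}$ such that $(\pi(x_k)-\pi(x))/(x_k-x)$ has a finite limit $\lambda$. This is a classical fact about derivates \cite[Ch.~IX]{S}; here is the argument. If there were no such points, $S$ would be a countable union of compact sets $S'$ on which $|\pi(x)-\pi(y)|\ge|x-y|$. The inverse of $\pi|_{S'}$ extends to a Lipschitz function, whose derivative would vanish a.e.\ on $\pi(S')$. Each $S'$ would then be null.

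We may suppose that $x_k-x$ has a constant sign $\varsigma$. Put $z=(x,\pi(x))$ and $z_k=(x_k,\pi(x_k))$. Given $u,v\in A(z)$, choose $v_k\in A(z_k)$ with $v_k\to v$. Then
$$
\HH(z_k,u)-\HH(z,u)\le H(z_k)-H(z)\le\HH(z_k,v_k)-\HH(z,v_k).
$$
Dividing by $|x_k-x|$ and passing to the limit gives $\varsigma(\HH_x+\lambda f)(z,u)\le\varsigma(\HH_x+\lambda f)(z,v)$. Since $u$ and $v$ can be exchanged, $\Omega(z,\lambda)=0$. This contradicts $z\in B$.
\end{proof}

\begin{lemma}\label{prol}
In an autonomous problem, every extremal with $\tau>t_0$ is prolongable.
\end{lemma}
\begin{proof}
Write $z=(x,p)$ and $h_u(z)=\HH(x,p,u)$. We use only that $h_u$ and $\nabla h_u$ are continuous in $(z,u)$. After a translation and the subtraction of a constant, $z(\tau)=0$ and, by Lemma \ref{energy}, $H=0$ along the extremal. In any rotated coordinates $z=(\xi,\eta)$, the equations of an arc are $\dot\xi=\partial_\eta h_u$, $\dot\eta=-\partial_\xi h_u$. Let $C=\{\nabla h_u(0):u\in A(0)\}$. If $0\in C$, a constant arc is a prolongation. Assume from now on that $0\notin C$.

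Suppose that a rotation and a number $\kappa>0$ have been chosen so that $U^+=\{u\in U:\partial_\eta h_u(0)\ge\kappa\}$ meets $A(0)$. Near $0$, the Lipschitz function $H^+=\max_{u\in U^+}h_u$ increases in $\eta$ at rate at least $\kappa/2$. Its zero set is therefore a Lipschitz graph $\eta=\phi(\xi)$ with $\phi(0)=0$. It suffices to arrange that
\begin{equation}\label{graph}
H(\xi,\phi(\xi))=0\qquad\text{for all small }\xi\le0 .
\end{equation}
Indeed, choose a Borel $u(\xi)\in U^+$ with $h_{u(\xi)}(\xi,\phi(\xi))=0$. This control is active by \eqref{graph}. The function $s\mapsto h_{u(\xi)}(s,\phi(s))$ has a maximum at $s=\xi$, so $\partial_\xi h_{u(\xi)}+\phi'\partial_\eta h_{u(\xi)}=0$ a.e.\ on the graph. The bi-Lipschitz change of parameter $dt=d\xi/\partial_\eta h_{u(\xi)}$ turns the graph into an arc that reaches $0$ at time $\tau$.

If $0\notin{\rm co}\,C$, choose the rotation and $\kappa$ so that $\partial_\eta h_u(0)\ge2\kappa$ on $A(0)$. Then $H=H^+$ near $0$, which gives \eqref{graph}.

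Otherwise $0=\sum\lambda_ic_i$ with $\lambda_i>0$ and $c_i\in C$. Put $2\kappa=\min_{c\in C}|c|$. Let $e$ be a limit of vectors $z_k/|z_k|$, where $z_k\to0$ and $H(z_k)=0$. Then
\begin{equation}\label{polar}
\langle c,e\rangle\le0\quad(c\in C),\qquad\text{and hence}\qquad\langle c_i,e\rangle=0\quad\text{for all }i.
\end{equation}
So all such $e$ lie on one line. Since $0\notin C$, the extremal is not constant on any $[\tau,\tau+\delta]$. Rotate so that $e=(-1,0)$ is a limit of vectors $z(t_k)/|z(t_k)|$ with $t_k\downarrow\tau$. For small $\xi<0$, the first point of the extremal with abscissa $\xi$ is then $(\xi,\eta_0(\xi))$, with $\eta_0(\xi)=o(|\xi|)$ and $H(\xi,\eta_0(\xi))=0$.

One of the $c_i$ equals $(0,\gamma)$ with $\gamma\ge2\kappa$. Therefore $U^+$ meets $A(0)$, and $0=H^+(\xi,\phi(\xi))\ge\gamma\phi(\xi)+o(|\xi|)$. Also $\phi\ge\eta_0$, because $H^+\le H$. Thus $\phi(\xi)=o(|\xi|)$ as $\xi\uparrow0$.

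If \eqref{graph} fails, there are points $z_k=(\xi_k,\phi(\xi_k))$ with $\xi_k\uparrow0$, and $u_k\in A(z_k)$, such that $h_{u_k}(z_k)>0$ and $u_k\to u\in A(0)$. From $h_{u_k}(z_k)-h_{u_k}(0)>0$ we get $\langle\nabla h_u(0),e\rangle\ge0$. By \eqref{polar}, $\partial_\xi h_u(0)=0$, and so $|\partial_\eta h_u(0)|\ge2\kappa$. If this derivative is positive, then $u_k\in U^+$ for large $k$, and $h_{u_k}(z_k)\le0$. If it is negative, then $h_{u_k}(z_k)\le h_{u_k}(\xi_k,\eta_0(\xi_k))\le0$ for large $k$. Both conclusions contradict the choice of $u_k$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{pos}
Let $n=1$ and assume {\bf (H)}. If all but countably many of the extremals with $\tau>t_0$ are prolongable, then Hypothesis 3 holds. In particular, it holds for every autonomous problem with $n=1$ that satisfies {\bf (H)}.
\end{theorem}

The proof sums over thin strips between ordered extremals. Integration between characteristics is familiar from the theory of continuous solutions of balance laws \cite{D,ABC}. Here, however, $H$ is nonsmooth and the costate is not known to depend continuously on the initial state.

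\begin{proof}
The second assertion follows from the first and Lemma \ref{prol}. Assume {\bf (R)}. Let $W(c,\tau)$ be the cost of the extremal $(x_c,p_c,u_c)$ from $(c,\tau)$, and put $W(c,T)=0$. We fix $\tau$ and write $\|\cdot\|$ for the supremum norm on $[\tau,T]$.

\emph{Step 1: $c\mapsto x_c$ is monotone and continuous.}
By {\bf (R)}, two extremals whose states meet coincide from then on. Hence $c\mapsto x_c(t)$ is nondecreasing. Suppose that it has a jump for some $t\in(\tau,T)$. It then omits uncountably many values $y$ lying between some $x_a(t)$ and $x_b(t)$.

For each such $y$, prolong the extremal from $(y,t)$ repeatedly within $[\tau,T]$, each time by at least half the supremum of the possible lengths. The state stays between $x_a$ and $x_b$, so the costate stays bounded. In the limit we obtain an extremal on some $[s,T]$ with no prolongation within $[\tau,T]$. Since $y$ is omitted, $s>\tau$. This gives uncountably many non-prolongable extremals, contrary to assumption. So $c\mapsto x_c(t)$ is continuous for $t<T$. The $x_c$ are equi-Lipschitz for bounded $c$, and therefore $c\mapsto x_c$ is continuous for $\|\cdot\|$.

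\emph{Step 2: comparison of two extremals.}
Fix $a<b$ and a compact box $Q$ containing $(x_c(t),p_c(t),t)$ for all $c\in[a,b]$ and all $t$. Let $(x,p,u)$ and $(y,q,v)$ be the extremals from two points $c<c'$ of $[a,b]$. Put
$$
d=y-x\ge0,\quad \Delta=W(c',\tau)-W(c,\tau)+p(\tau)(c'-c),\quad I=\int_\tau^T(\dot q-\dot p)\,d\;dt .
$$
Integrating the derivative of $p\,d$ and using $p(T)=0$, we find
$$
\Delta=\int_\tau^T\big[\HH(x,p,u,t)-\HH(y,p,v,t)-\dot p\,d\big]dt .
$$
By the maximum condition, replacing $u$ by $v$ in the first term does not increase the integral. The mean value theorem then gives $\Delta\ge I-\omega(\|d\|+\|q-p\|)\int_\tau^Td\;dt$, where $\omega$ is a modulus of continuity of $\HH_x$ on $Q\times U$. Exchanging the two extremals leaves $I$ unchanged and gives the same lower bound for $-\Delta-(q(\tau)-p(\tau))d(\tau)$. Taking $\omega(s)\ge s$, we conclude that
\begin{equation}\label{two}
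|\Delta|\le-I+\omega(\|d\|+\|q-p\|)\Big(d(\tau)+\int_\tau^Td\;dt\Big).
\end{equation}

\emph{Step 3: choice of partitions.}
Let $k\ge1$. By the Arzel\`a--Ascoli theorem, $[a,b]$ can be coloured with finitely many colours, say $N$, so that $\|p_c-p_{c'}\|\le1/k$ whenever $c$ and $c'$ have the same colour. Cut $[a,b]$ into $M$ intervals on each of which $x_c$ varies by at most $1/k$ in norm. In each interval take a finite grid, including the endpoints, whose neighbouring points satisfy $\|x_c-x_{c'}\|\le1/(kMN)$. Starting at the left end, jump to the last grid point of the current colour, make a single step to the next grid point, and repeat. At most $N$ single steps occur in each interval.

The points visited form a partition $a=c_0<\dots<c_r=b$. Write $x_i,p_i,u_i$ for the corresponding extremals, $z_i=(x_i,p_i,t)$, $d_i=x_{i+1}-x_i$, and $I_i$ for the integrals of Step 2. Then $\|d_i\|\le1/k$ for all $i$. Also $\|p_{i+1}-p_i\|\le1/k$, apart from exceptional indices for which $\sum\|d_i\|\le1/k$. Since $\sum_id_i=x_b-x_a$, summing \eqref{two} gives, as $k\to\infty$,
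\begin{equation}\label{sum}
\Big|W(b,\tau)-W(a,\tau)+\sum_ip_i(\tau)(c_{i+1}-c_i)\Big|\le\Big|\sum_iI_i\Big|+o(1).
\end{equation}

\emph{Step 4: $\sum_iI_i\to0$ along a subsequence.}
Define measures on $Q$ by $\int\psi\,d\nu_k=\sum_i\int_\tau^T\psi(z_i)\,d_i\,dt$. Their masses are equal, so a subsequence converges weakly to some $\nu$. The sums over $i$ are Riemann sums in $x$. Hence the $(x,t)$-marginal of $\nu$ is Lebesgue measure on the region between $x_a$ and $x_b$. By Lemma \ref{null}, $\inf_\lambda\Omega(z,\lambda)=0$ for $\nu$-a.e.\ $z$.

Let $\varepsilon>0$. Minimizing over a large finite set of rational $\lambda$, we get a bounded Borel function $\beta$ with $\int\Omega(z,\beta(z))\,d\nu<\varepsilon$. By approximation in $L^1(\nu)$ we may take $\beta$ smooth. By upper semicontinuity there is a continuous $\psi>\Omega(\cdot,\beta(\cdot))$ on $Q$ with $\int\psi\,d\nu<\varepsilon$. With $\beta_i(t)=\beta(z_i(t))$, we have
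$$
\dot p_{i+1}-\dot p_i-\beta_i\dot d_i=(\HH_x+\beta_if)(z_i,u_i)-(\HH_x+\beta_if)(z_{i+1},u_{i+1}).
$$
Since $Q$ is compact and $A$ has closed graph, the right side is at most $\psi(z_i)$ in absolute value for large $k$ and all non-exceptional $i$. For exceptional $i$ it is bounded. Furthermore, the $\beta_i$ are equi-Lipschitz, so integration by parts gives
$$
\Big|\sum_i\int_\tau^T\beta_i\,\dot d_i\,d_i\,dt\Big|\le C_\beta\sup_t\sum_id_i(t)^2=O(1/k).
$$
Consequently $\limsup|\sum_iI_i|\le\int\psi\,d\nu<\varepsilon$ along the subsequence, as required.

\emph{Step 5: verification.}
By \eqref{sum} and Step 4,
\begin{equation}\label{mean}
\inf_{c\in[a,b]}p_c(\tau)\le-\frac{W(b,\tau)-W(a,\tau)}{b-a}\le\sup_{c\in[a,b]}p_c(\tau).
\end{equation}
So $W$ is locally Lipschitz in the state, uniformly in time. It is locally Lipschitz in both variables because, by {\bf (R)},
\begin{equation}\label{along}
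W(x_c(t),t)-W(c,\tau)=\int_\tau^t\big[H(x_c,p_c,s)-p_c\dot x_c\big]ds .
\end{equation}

Let $W$ be differentiable at an interior point $(c,\tau)$. By \eqref{mean}, there are sequences $c_j^\pm\to c$ such that $p_{c_j^\pm}$ converge uniformly to functions $p^\pm$ with
$$p^-(\tau)\le-W_x(c,\tau)\le p^+(\tau).$$
By Step 1, $x_{c_j^\pm}\to x_c$ uniformly, and the derivatives converge weakly. Hence \eqref{along} remains true with $p^\pm$ in place of $p_c$. Divide by $t-\tau$, and let $t\downarrow\tau$ along a sequence on which $(x_c(t)-c)/(t-\tau)$ has a limit $w$. We obtain
$$
W_t+W_xw=H(c,p^\pm(\tau),\tau)-p^\pm(\tau)w .
$$
The function $p\mapsto H(c,p,\tau)-pw$ is convex, so $H(c,-W_x,\tau)\le W_t$.

Thus $W_t+W_xf+F\ge0$ for a.e.\ $(x,t)$ and all $u$. The mollifications of $W$ satisfy this inequality up to an error that tends to zero uniformly on compact subsets of $\R\times U\times(t_0,T)$. Integrate it along an arbitrary trajectory of \eqref{sys} and pass to the limit. This gives $W(x^0,\tau)\le\int_\tau^TF\,dt$, so the extremal is optimal.
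\end{proof}

\section{On the failure of Hypothesis 3}

Our examples have two families of extremals. A slow family of zero cost fills $\{x<0\}$. It oscillates faster and faster as $x\uparrow0$, as in the classical zigzag example of Bolza and Young, so that its limit on $\{x=0\}$ is only a relaxed arc. A fast family of negative cost fills $\{x\ge0\}$ and cannot be prolonged backward into $\{x<0\}$. Most of the work goes into excluding all other extremals.

\subsection{Some preparations}

Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ for $s\le0$. We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives. In the auxiliary problems below, time may range over $\R$. A \emph{null trajectory} is a trajectory, on an interval of positive length, whose running cost is zero a.e. If $\min_uF\equiv0$, the null trajectories are exactly the arcs with $p\equiv0$, since $F_x=0$ wherever $F=0$.

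\begin{definition}
Let $E\subset\R^n$ be closed. The pair $(f,F)$ is \emph{rigid on $E$} if every relaxed arc, on any interval $[a,b]$, with $x(b)\in E$ and $p(b)=0$ has $p\equiv0$. It is \emph{rigid} if it is rigid on $\R^n$.
\end{definition}

\begin{lemma}\label{weights}
Let $f,F_0$ be smooth, with $f$, $f_x$ and $\partial_xF_0$ bounded, and let $G_1,G_2,\ldots\in C_b^\infty$. Suppose that $(f,F_0+\sum_{j\le k}\varepsilon_jG_j)$ is rigid on $E$ for every $k$ and all positive weights $\varepsilon_j$. Then positive weights can be chosen so that $\sum_j\varepsilon_jG_j$ converges in $C_b^\infty$ and $(f,F_0+\sum_j\varepsilon_jG_j)$ is rigid on $E$.
\end{lemma}
\begin{proof}
Suppose that $\varepsilon_1,\dots,\varepsilon_k$ are chosen, and let $F_k=F_0+\sum_{j\le k}\varepsilon_jG_j$. There is $\delta_k>0$ with the following property. If $\|F-F_k\|_{C^1}\le\delta_k$, then every relaxed arc of $(f,F)$ on $[a,b]\subset[-k,k]$ with $x(b)\in E$, $|x(b)|\le k$ and $p(b)=0$ has $|p(a)|\le1/k$. Indeed, a sequence of arcs violating this as $\delta_k\to0$ would be bounded and equi-Lipschitz, and a limit of it would contradict the rigidity of $(f,F_k)$.

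Put $\delta_0=1$ and choose the weights successively so that $\varepsilon_j\|G_j\|_{C^j}\le2^{-j}\min_{k<j}\delta_k$. The full sum then has the above property for every $k$.
\end{proof}

The next lemma provides the slow family.

\begin{lemma}\label{zig}
Let $Z=\{0\}$ or $Z=\Z$, and consider $\dot x=u\in\{-1,1\}$ for $t\in\R$. There are functions $K_j(x,u,t)\ge0$, $j\ge1$, of class $C_b^\infty$, each vanishing when $x$ is close enough to $Z$, with the following properties for all positive weights.
\begin{description}
\item[(a)] Every finite sum $K=\sum_{j\le k}\varepsilon_jK_j$ has $\min_uK\equiv0$ and, as a running cost, gives a rigid pair.
\item[(b)] If $K=\sum_j\varepsilon_jK_j$ converges in $C_b^\infty$, then $\min_uK\equiv0$ and no null trajectory meets $Z$. Through each $(x^0,\tau)$ with $x^0\notin Z$ there is a null trajectory defined on $\R$. It is unique on every interval containing $\tau$, and its control switches finitely often in bounded time.
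\end{description}
\end{lemma}
\begin{proof}
In each component of $\R\setminus Z$ choose an increasing sequence $(x_j)_{j\in\Z}$ tending to the two ends of the component, and numbers $0<r_j<x_{j+1}-x_j$. Define sawtooth curves, and the stripes between them, by
$$
\zeta_j(t)=x_j+{\rm dist}(20t,2r_j\Z),\qquad S_j=\{(x,t):\zeta_j(t)<x<\zeta_{j+1}(t)\}.
$$
The locally finite sum $\Lambda_r(a,s)=\sum_{i\in\Z}\chi(a-s+2ir)\chi(a+s-2ir)$ is positive exactly when $a>{\rm dist}(s,2r\Z)$. Therefore
$$
\sigma_j(x,t)=\Lambda_{r_j}(x-x_j,\,20t)\;\Lambda_{r_{j+1}}(x_{j+1}+r_{j+1}-x,\;20t-r_{j+1})
$$
is positive on $S_j$ and zero elsewhere. It belongs to $C_b^\infty$, since both factors are periodic in $t$. The required sequence is any enumeration, over all components and all $j$, of the functions $\frac12(1-(-1)^ju)\,\sigma_j(x,t)$. The stripes are disjoint, so $\min_uK\equiv0$ in both (a) and (b).

(a) Let $(x,p)$ be a relaxed arc with $p(b)=0$. It suffices to show that $p=0$ on some $[b-\delta,b]$. Put $o=(x(b),b)$. The graph of $x$ lies in the cone $\Gamma=\{(x,t):|x-x(b)|\le b-t\}$. A control $u$ with $K(x(b),u,b)>0$ is inactive on $[b-\delta,b]$ for small $\delta$. For any other $u$ we claim that
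\begin{equation}\label{cone}
-K_t(\cdot,u,\cdot)\ge10\,|K_x(\cdot,u,\cdot)|\qquad\text{in $\Gamma$ near $o$.}
\end{equation}

Near $o$, the function $K(\cdot,u,\cdot)$ is a finite positive combination of products $\Pi=\prod_{l=1}^4\chi(\ell_l)$, all vanishing at $o$. Here the $\ell_l$ are affine, with $|\partial_x\ell_l|=1$ and $|\partial_t\ell_l|=20$. If some $\ell_l$ is negative at $o$, or vanishes at $o$ with $\partial_t\ell_l=20$, then $\Pi$ and $\nabla\Pi$ vanish in $\Gamma$ near $o$. Otherwise $\Pi>0$ in $\Gamma\setminus\{o\}$ near $o$, and there $\nabla\Pi=\Pi\sum_l\ell_l^{-2}\nabla\ell_l$. The terms with $\ell_l(o)=0$ dominate this sum, and all of them have $\partial_t\ell_l=-20$. This proves \eqref{cone}.

It follows that $-\frac{d}{dt}K(x(t),u,t)\ge9|K_x(x(t),u,t)|$ a.e.\ on $[b-\delta,b]$. Let $\mu$ be the maximum of $|p|$ on this interval, and let $t_u$ be the first time in it at which $u$ is active. Since $H\ge-|p|$, an active control has $K\le2|p|$. Hence
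$$
\int_{t_u}^b|K_x(x(t),u,t)|\,dt\le\tfrac19K(x(t_u),u,t_u)\le\tfrac29\mu .
$$
Now $\dot p$ is a convex combination of the values of $K_x$ at active controls, and there are two controls. So $\mu\le\frac49\mu$, that is, $\mu=0$.

(b) In $S_j$ a null trajectory has velocity $(-1)^j$. The stripe $S_j$ contains the vertical strip $x_j+r_j<x<x_{j+1}$, which can thus be crossed in one direction only. These directions alternate. A null trajectory that has a point off $Z$ therefore stays in a compact subset of one component of $\R\setminus Z$. A trajectory contained in $Z$ would be constant, which is impossible with $u=\pm1$.

The edges of the sawteeth lie on lines of slope $dx/dt=\pm20$. Near any point off $Z$, the forward cone of slopes at most $1$, without its vertex, consequently lies in a single stripe, and so does the backward cone. This gives local existence and uniqueness in both directions of time. A trajectory meets each of these lines at most once, and only finitely many edges meet a given compact subset of $(\R\setminus Z)\times\R$. The remaining assertions follow.
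\end{proof}

The last lemma provides the obstacle that stops the fast family. In it, $r$ plays the role of time, $y$ is the state and $q$ is the costate.

\begin{lemma}\label{wall}
There are functions $g(v,r)$ and $G(y,v,r)$ of class $C_b^\infty$, for $y,r\in\R$ and $v\in[-1,1]$, such that:
\begin{description}
\item[(a)] $|g|\le1/10$ and $\min_vG\equiv0$; for $r\ge0$ we have $g=0$ and $G=\chi(r)v^2$.
\item[(b)] The system $dy/dr=g$ with running cost $G$ has no arc on an interval $[-\delta,0]$, $\delta>0$, with $q(0)=0$.
\end{description}
\end{lemma}
\begin{proof}
We use three model problems $dY/d\theta=\hat g(v)$, with running costs $\hat G(Y,v,\theta)$, on $0\le\theta\le1$. Each has $\min_v\hat G\equiv0$.

\emph{Model $\mathcal K$.} Take a rigid infinite sum $K$ for $Z=\Z$, given by Lemmas \ref{weights} and \ref{zig}, and extend it affinely to $v\in[-1,1]$. Let $\hat g=v$ and $\hat G=K(Y,v,\theta)+1-v^2$. The control Hamiltonian is strictly convex in $v$, so only $v=\pm1$ can be active. Hence $\mathcal K$ is rigid, and its null trajectories never meet $\Z$.

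\emph{Model $\mathcal X$.} Let $\hat g=w:=(1+v)/2\in[0,1]$ and
$$
\hat G=\chi(\sin\pi Y)(w-1)^2+\chi(-\sin\pi Y)(w-\sin^2\pi Y)^2 .
$$
Consider a relaxed arc whose costate $P$ vanishes at the final time. By Lemma \ref{energy}, $H=0$ along it. If $Y\notin\Z$, the only control of zero cost has $w>0$, so $H(Y,P)$ has the sign of $P$. Thus $P\ne0$ forces $Y\in\Z$, where $\hat G_Y=0$. So $P$ is locally constant on $\{P\ne0\}$, and $P\equiv0$. Hence $\mathcal X$ is rigid.

Call $(2i,2i+1)$ an even cell and $(2i+1,2i+2)$ an odd cell. A null trajectory of $\mathcal X$ is nondecreasing. It has speed $1$ in even cells, and it solves $dY/d\theta=\sin^2\pi Y$ a.e.\ in the closures of odd cells. If it starts in an even cell, it therefore ends at an integer. If it starts in an odd cell, it stays there.

\emph{Model $\mathcal X'$} is $\mathcal X$ with $Y$ replaced by $Y+1$. This exchanges even and odd cells.

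No null trajectory runs through the five consecutive stages
$$\mathcal K,\quad\mathcal X,\quad\mathcal K,\quad\mathcal X',\quad\mathcal K .$$
Indeed, it would finish the first stage inside a cell. From an even cell it would begin the third stage at an integer. From an odd cell it would stay in that cell for two more stages and begin the fifth at an integer. Neither is possible in $\mathcal K$.

Now cut each interval $[-2^{-k},-2^{-k-1}]$, $k\ge0$, into five pieces, and assign these stages to them in order. On each piece let $\theta(r)$ increase smoothly from $0$ to $1$, with $\theta'>0$ inside and $\theta'$ vanishing to infinite order at the ends. On that piece put
$$
g=l_k\,\theta'(r)\,\hat g(v),\qquad G=\varepsilon\,\theta'(r)\,\hat G(y/l_k,v,\theta(r)),
$$
with a separate weight $\varepsilon>0$ for each piece. For $r\notin[-1,0)$ put $g=0$ and $G=\chi(r)v^2$. Choose $l_k>0$ decreasing so fast that $g$ is smooth and $|g|\le1/10$.

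The substitution $Y=y/l_k$, $P=l_kq/\varepsilon$, $\theta=\theta(r)$ carries relaxed arcs on a piece to relaxed arcs of its model. If the cost is kept on only finitely many pieces, then $q$ is locally constant outside them, because $g$ does not depend on $y$. The resulting pair is therefore rigid. By Lemma \ref{weights}, the weights can be chosen so that $G\in C_b^\infty$ and $(g,G)$ is rigid. An arc as in (b) would then have $q\equiv0$. It would be a null trajectory through all five stages for large $k$, which is impossible.
\end{proof}

In both examples $[t_0,T]=[-1,0]$, and the control domain is at first
$$U_0=[-1,1]\cup\{-2,2\}.$$
We call $u=\pm2$ \emph{slow} and $u\in[-1,1]$ \emph{fast}. The functions $g,G$ are those of Lemma \ref{wall}, and $K$ is an infinite sum as in Lemma \ref{zig}(b), with $Z=\{0\}$. Note that $K$ vanishes to infinite order at $x=0$, and so do $g$ and $G$ at $r=0$.

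\subsection{The first example}

Let $n=1$, and choose $K$ rigid by Lemma \ref{weights}. Define
$$
\begin{array}{lll}
f=u/2,& F=K(x,u/2,t)&\text{for slow }u,\\[2mm]
f=\dfrac4{1+g(u,x)},\quad& F=2t-x+\big(G(4t-x,u,x)-t\big)f\quad&\text{for fast }u.
\end{array}
$$

\begin{proposition}\label{ex1}
This problem satisfies {\bf (R)}. For $x^0<0$ the extremal is a slow null trajectory. For $x^0\ge0$ its control is $u\equiv0$, and from $(0,\tau)$ its cost is $-\tau^2$.
\end{proposition}
\begin{proof}
For fast controls, $3<f<5$ and
\begin{equation}\label{fast}
\HH=(p+t-G)f+x-2t .
\end{equation}
We list all extremals according to their terminal state $\xi=x(0)$.

\emph{Case $\xi<0$.} For $x\le0$, fast controls have $F\ge|t|+|x|$. So only slow controls are active near any point with $x<0$ and $p=0$. Going backward from such a point, an extremal is locally a slow null trajectory with $p=0$, by rigidity. Null trajectories never reach $x=0$, so this persists on the whole interval. Conversely, every slow null trajectory in $\{x<0\}$ is an extremal with $p\equiv0$.

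\emph{Case $\xi=0$.} Here $|x|\le5|t|$, so $K,g,G$ and their first derivatives are $O(t^2)$ along the extremal. With a fast control, $\dot x=4+O(t^2)$ and $\dot p=-1+O(t^2)$. With a slow one, $\dot x=\pm1$ and $\dot p=O(t^2)$. Hence $4p+x\le|t|+O(t^2)$. By \eqref{fast}, every fast control gives
$$\HH=4p+x+2t+O(t^2)\le-|t|+O(t^2),$$
whereas some slow control gives $\HH=|p|+O(t^2)$. So only slow controls are active for small $t<0$. By rigidity we obtain a null trajectory of $K$ that meets $Z$, contrary to Lemma \ref{zig}(b). No extremal ends at $\xi=0$.

\emph{Case $\xi>0$.} For $x\ge0$, formula \eqref{fast} reads $\HH=4p+x+2t-4\chi(x)u^2$. Consider
\begin{equation}\label{line}
x=\xi+4t,\qquad p=-t,\qquad u=0\qquad(t\ge-\xi/4).
\end{equation}
Along it, slow controls give $\HH\le-t<x-2t=H$. Thus \eqref{line} is an extremal. Near each of its points with $x>0$, only $u=0$ is active. So every extremal ending at $\xi$ agrees with \eqref{line} for $t\ge t_1:=-\xi/4$.

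Suppose that such an extremal begins before $t_1$. Near $t_1$ only fast controls are active, and $r=x$ is a bi-Lipschitz parameter. Put
$$y=4t-x,\qquad q=\tfrac14\big(x-2t-H(x,p,t)\big),$$
so that $q=0$ at $r=0$. Since $f(1+g)=4$, every fast control satisfies
$$\HH-H=f\cdot(p+t+q+qg-G).$$
This is at most $0$, with equality for $u(t)$. Hence $u(t)$ maximizes $qg-G$. By Lemma \ref{energy}, $\dot H=f-4fG_y-2$, so $\dot q=fG_y$. Also $\dot y=4-f=fg$. Therefore $dy/dr=g$ and $dq/dr=G_y$, and we have an arc excluded by Lemma \ref{wall}(b).

The extremals are thus exactly the slow null trajectories in $\{x<0\}$ and the segments \eqref{line} in $\{x\ge0\}$. By Lemma \ref{zig}(b), exactly one starts at each point. From $(0,\tau)$ we have $x=4(t-\tau)$ and $F=4\tau-6t$, whose integral over $[\tau,0]$ is $-\tau^2$.
\end{proof}

\subsection{The second example}

Let $n=2$, with state $(x,y)$ and costate $(p,q)$. Define the autonomous data
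$$
\begin{array}{lll}
f=(u/2,\;1),& F=K(x,u/2,y)&\text{for slow }u,\\[1mm]
f=(2,\;2g(u,x)),\quad& F=2G(y,u,x)-x\quad&\text{for fast }u.
\end{array}
$$

\begin{proposition}\label{ex2}
The weights in $K$ can be chosen so that this problem satisfies {\bf (R)}. The extremals starting in $\{x<0\}$ are slow null trajectories. Those starting in $\{x\ge0\}$ have $u\equiv0$, and from $((0,y),\tau)$ the cost is $-\tau^2$.
\end{proposition}
\begin{proof}
We have $\HH=\pm p+q-K$ for slow controls and $\HH=2(p+qg-G)+x$ for fast ones. In particular, $H=\max(0,x)$ when $p=q=0$.

First let $K$ be a finite partial sum. We show that the problem is then rigid on $E=\{x\le0\}$. Take a relaxed arc on $[a,b]$ that ends in $E$ with zero costate. By Lemma \ref{energy}, $H\equiv0$ along it. Let $[t_1,b]$ be the largest final interval on which the costate vanishes, and suppose $t_1>a$. Then $x(t_1)\le0$.

If $x(t_1)<0$, only slow controls are active near $t_1$. There $(x,p)$, as a function of $y$, is a relaxed arc of the problem in Lemma \ref{zig}(a). So $p=0$ just before $t_1$, and then $q=H=0$.

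If $x(t_1)=0$, then $K$ vanishes nearby. Slow controls contribute $(0,0)$ to $(\dot p,\dot q)$, and fast controls contribute vectors close to $(-1,0)$. Hence $|\dot q|\le-\dot p/2$, and so $|q|\le p/2$ just before $t_1$. Now $0=H\ge p+q\ge p/2$ gives $p=q=0$ there.

Both cases contradict the choice of $t_1$. By Lemma \ref{weights}, we can therefore fix the weights so that the full problem is rigid on $E$.

Let $\xi=x(0)$ along an extremal. If $\xi\le0$, the costate vanishes and $H\equiv0$, so $x\le0$ throughout. Fast controls can then be active only where $x=0$. Since $\dot x=0$ a.e.\ on that set, they are used only on a null set of times. The extremal is thus a null trajectory of $K$, with $y$ as time. By Lemma \ref{zig}(b) it lies in $\{x<0\}$ and is determined by its initial data. Conversely, each such trajectory is an extremal with zero costate, since $F\ge0$ on $E$ and $K_x=K_y=0$ wherever $K=0$.

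If $\xi>0$, consider $x=\xi+2t$, $y$ constant, $p=-t$, $q=0$, $u=0$, for $t\ge-\xi/2$. Here $H=\xi$, while slow controls give $\HH\le\xi/2$. As in the first example, this is an extremal, and every extremal with the same terminal state agrees with it for $t\ge-\xi/2$. A prolongation into $\{x<0\}$ would at first use only fast controls. Then $(y,q,u)$, as a function of $r=x$, would be an arc excluded by Lemma \ref{wall}(b).

This proves {\bf (R)}. The cost from $((0,y),\tau)$ is $-\int_\tau^02(t-\tau)\,dt=-\tau^2$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{neg}
Let $n\ge1$, $U=[-2,2]$ and $[t_0,T]=[-1,0]$. There are $C^\infty$ data $f,F$, autonomous if $n\ge2$, such that:
\begin{description}
\item[(a)] $f$ is bounded, and so are all $x$-derivatives of positive order of $f$ and $F$.
\item[(b)] Condition {\bf (R)} holds, and every extremal control is piecewise constant.
\item[(c)] On a nonempty open set of initial data the extremal is not optimal, and no optimal control exists.
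\end{description}
\end{theorem}
\begin{proof}
Take the first example if $n=1$. If $n\ge2$, take the second, with $n-2$ further coordinates of zero velocity. In both, the control $u\equiv0$ costs $-\tau^2$ when the first coordinate starts at $0$. By continuous dependence, it has negative cost from all nearby initial data. Among these, the data with negative first coordinate form a nonempty open set on which the extremal costs $0$. An optimal control there would have to be the extremal one. This proves the theorem with $U_0$ in place of $U$.

Let $\varphi:[-2,2]\to[-1,1]$ be smooth, strictly increasing on $[-1,1]$, and equal to $\pm1$ for $\pm u\ge1$. Put $\lambda_\pm(u)=\chi(\pm u-1)/\chi(1)$ and $\lambda=\lambda_++\lambda_-$. Writing $D(u)$ for the old pair $(f,F)$ at the control $u$, define new data on $U$ by
$$
(1-\lambda)D(\varphi(u))+\lambda_+D(2)+\lambda_-D(-2)+\big(0,\lambda(1-\lambda)\big).
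$$
They are smooth and satisfy (a). On $U_0$ they are the old data with the controls relabelled. For $1<|u|<2$, the new $\HH$ is strictly less than a convex combination of old values, so $u$ is never active. The extremals are therefore unchanged, and (b) and (c) persist.
\end{proof}

\noindent{\bf Remark 4.1.} By (a), the data satisfy the regularity assumptions (H5)--(H6) of \cite{W}. Since the extremal controls are piecewise constant and the better competitor is constant, Hypothesis 3 also fails in the class of piecewise continuous controls.

\medskip
\noindent{\bf Remark 4.2.} In the first example, the only non-prolongable extremals are those starting on the line $x=0$. So the countable exceptional family in Theorem \ref{pos} cannot be replaced by a family whose initial data form a null set, or even a single segment.

\section{The conclusions}

Under {\bf (H)}, Hypothesis 3 is true for autonomous problems with one state variable. It becomes false, even for $C^\infty$ data, as soon as time dependence or a second state variable is allowed. Of the two conditions in \cite[Theorem 4.1]{W}, completeness can be dropped in every dimension if $H$ is differentiable in $p$. Differentiability can be dropped in dimension one if extremals are prolongable. In no dimension can both be dropped. We have not decided whether prolongability suffices for $n\ge2$, or whether Hypothesis 3 holds for real-analytic data.

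\begin{thebibliography}{99}
\bibitem{ABC} G. Alberti, S. Bianchini and L. Caravenna, Eulerian, Lagrangian and broad continuous solutions to a balance law with non convex flux I, II, arXiv:1512.04863 and arXiv:2401.03544.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, Berlin, 1984.
\bibitem{CF} N. Caroff and H. Frankowska, Optimality and characteristics of Hamilton--Jacobi--Bellman equations, IIASA Working Paper WP-93-053, 1993.
\bibitem{CDZ} J.-M. Coron, L. Deng and X. Zhang, A Palais--Smale type condition for optimal control problems, arXiv:2610.13070.
\bibitem{D} C. M. Dafermos, Continuous solutions for balance laws, \emph{Ric. Mat.} 55 (2006), 79--91.
\bibitem{R1} L. I. Rozonoer, Linear-quadratic optimization and some general hypotheses on optimal control, \emph{Math. Probl. Eng.} 5 (1999), 275--289.
\bibitem{R} L. I. Rozonoer, Certain hypotheses in optimal control theory and the relationship of the maximum principle with the dynamic programming method, \emph{Autom. Remote Control} 64 (2003), 1237--1240.
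\bibitem{S} S. Saks, \emph{Theory of the Integral}, 2nd ed., Warsaw, 1937.
\bibitem{Wa} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, New York, 1972.
\bibitem{W} H. Wu, On certain hypotheses in optimal control theory and the relationship of the maximum principle with the dynamic programming method proposed by L. I. Rozonoer, arXiv:0801.0281.
\end{thebibliography}

\end{document}
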